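\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Error Analysis of\\ Streaming Kernel Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel principal component analysis can be approximated in one pass by sketching random Fourier features with Frequent Directions. Ghashami, Perry and Phillips showed that $O((1/\eps^2)\log(n/\delta))$ features and $4/\eps$ directions recover the kernel matrix of $n$ points within spectral error $\eps n$, with probability $1-\delta$. Their proof uses the matrix Bernstein inequality, the covariance guarantee of Frequent Directions, and two lemmas that carry this guarantee over to Gram matrices. We prove the theorem, with the same parameters, in about half a page. The only tail bound is Hoeffding's scalar inequality, and the sketch is analyzed from scratch by following two numbers through the stream. Short additions make the number of features independent of $n$ and give the accompanying Frobenius bound.
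\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA)~\cite{SSM} finds nonlinear structure in points $a_1,\dots,a_n\in\R^d$ from the leading eigenvectors of the Gram matrix $G_{ij}=K(a_i,a_j)$ of a kernel $K$. On a long stream this matrix is too large to keep. The algorithm SKPCA of Ghashami, Perry and Phillips~\cite{GPP} avoids it by compressing twice. Random Fourier features~\cite{RR} turn each point into a row of a matrix $Z\in\R^{n\times m}$, and Frequent Directions (FD)~\cite{L13} reads these rows and keeps an orthonormal basis $W\in\R^{m\times\ell}$ of a small subspace. The main theorem of~\cite{GPP} is that $ZWW^TZ^T$ is close to $G$ in spectral norm.

Most of the original proof is spent on a mismatch: the FD guarantee concerns $Z^TZ$, while the theorem concerns $ZZ^T$. We do not use that guarantee. The error caused by the sketch equals $\|Zx\|^2$ for a single vector $x$ that the final sketch sends to zero. All the mass that entered the sketch along $x$ must therefore have been removed again, and FD cannot remove mass along $x$ without removing $\ell/2$ times as much in total. The error caused by the features can be bounded one entry at a time.

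\paragraph{Background and Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|M\|_2\le\|M\|_F$ for the spectral and Frobenius norms of a matrix. For $B\in\R^{\ell\times m}$ with $\ell\le m$, the notation $[Y,\Sigma,W]=\svd(B)$ means that $B=Y\Sigma W^T$, where $Y$ is orthogonal, $\Sigma=\diag(\sigma_1,\dots,\sigma_\ell)$ with $\sigma_1\ge\dots\ge\sigma_\ell\ge0$, and $W=[w_1,\dots,w_\ell]$ has orthonormal columns. For a positive semidefinite (PSD) matrix $M$, the matrix $M_k$ is a best rank-$k$ approximation, obtained by keeping the $k$ largest eigenvalues.

Throughout, $\eps,\delta\in(0,1)$. We work in the setting of~\cite{RR,GPP}: the kernel $K(x,y)=K(x-y)$ is real, continuous and positive definite, and is scaled so that $K(x,x)=1$. By Bochner's theorem its Fourier transform is a probability distribution $p$ on $\R^d$ with $K(x,y)=\E_{r\sim p}[\cos(r^T(x-y))]$.

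\subsection{Related Work}

\paragraph{Matrix Sketching.}
Liberty~\cite{L13} introduced FD as a matrix analogue of the frequent items algorithm of Misra and Gries~\cite{MG}, and bounded the covariance error $\|Z^TZ-B^TB\|_2$ of its sketch $B$. Ghashami and Phillips~\cite{GP} sharpened the bound, and Liberty~\cite{L22} later gave a very short proof of the sharper form. The charging of each shrinking step to lost Frobenius mass, which we use in Lemma~\ref{lem:sketch}, is the idea of~\cite{MG,L13}.

\paragraph{Nystr\"om-Based Methods for Kernel PCA.}
These methods project the data onto the span of sampled points. It is standard to bound the error of such a projection by looking only at directions orthogonal to that span. See Drineas, Kannan and Mahoney~\cite{DKM} for column sampling, and Musco and Musco~\cite[Theorem~3]{MM}, who derive a Gram matrix bound from a covariance bound in this way. The opening step of Lemma~\ref{lem:sketch} is the same observation.

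\paragraph{Random Fourier Features for Kernel PCA.}
Rahimi and Recht~\cite{RR} defined the features and applied Hoeffding's inequality to individual kernel values. The passage from entrywise error to Frobenius and spectral error appears in Sutherland and Schneider~\cite[Section~3.1]{SuS}. Lemma~\ref{lem:features} consists of these two steps. The analysis in~\cite{GPP} instead follows Lopez-Paz et al.~\cite{LP} in using matrix concentration; see also~\cite[Section~6.5]{Tropp}. Later work on KPCA with random features studies statistical error for i.i.d.\ data~\cite{SrS,UMMA}, and~\cite{SrS} obtains dimension-free estimates from concentration in Hilbert space.

\subsection{Our Result vs.\ Previous Analysis}

We prove the main theorem of~\cite{GPP}: for $m=O((1/\eps^2)\log(n/\delta))$ and $\ell=4/\eps$,
\[
\|G-ZWW^TZ^T\|_2\le\eps n
\]
with probability at least $1-\delta$. The data, the dimension and the shift-invariant kernel are arbitrary.

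The only earlier proof we know is the original one. It could be shortened by substituting the later arguments of~\cite{L22} and~\cite{MM}, and Table~\ref{tbl:compare} includes that version too. Our ingredients are the familiar ones credited above; the saving comes from how they are combined. First, choosing the worst direction \emph{before} analyzing the sketch merges the covariance bound and its transfer into one scalar count. Second, a single entrywise estimate controls both the feature error and, through the diagonal, the mass $\|Z\|_F^2$ in that count. This second use is what gives the constant in $\ell=4/\eps$. With only the deterministic bound $\|Z\|_F^2\le2n$, the sketch term would take up the entire allowance $\eps n$.

\begin{table}[t]
\caption{What each proof of the spectral bound relies on.}
\label{tbl:compare}
\begin{center}\small
\begin{tabular}{l|c|c|c}
\hline
 & Features & Sketch & Transfer to the Gram matrix\\
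\hline
\cite{GPP} & matrix Bernstein & covariance bound~\cite{GP} & two lemmas, pseudoinverses\\
\cite{GPP} with \cite{L22,MM} & matrix Bernstein & covariance bound~\cite{L22} & semidefinite ordering~\cite{MM}\\
\hline
This paper & scalar Hoeffding & \multicolumn{2}{c}{one count along one direction, proved in full}\\
\hline
\end{tabular}
\end{center}
\end{table}

The whole proof is in Sections~\ref{sec:features} and~\ref{sec:sketch}. Nothing after Theorem~\ref{thm:main} is needed for it.

\section{Algorithm and Analysis}

Algorithm~\ref{alg:skpca} restates SKPCA. We take $\ell=4/\eps$, rounded up to an even integer if necessary, so that $4/\eps\le\ell<6/\eps$. All our choices of $m$ exceed $\ell$.

One detail needs care. The analysis in~\cite{GPP} treats $W$ as spanning the rows of the final sketch, and line~\ref{line:final} ensures this. The pseudocode in~\cite{GPP} has no such line and returns the last $W$ computed inside the loop. In Section~\ref{sec:last} we show that the theorem also holds for that version when $m\le n$, the regime considered in~\cite{GPP}, and that it can fail for that version on short streams.

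\begin{algorithm}[t]
\caption{\textsc{SKPCA}~\cite{GPP}}
\label{alg:skpca}
\begin{algorithmic}[1]
\STATE Draw feature maps $f_1,\dots,f_m$ for $K$, and set $B\leftarrow0^{\ell\times m}$
\FOR{$i=1,\dots,n$}
  \STATE Write $z_i=\sqrt{2/m}\,[f_1(a_i),\dots,f_m(a_i)]$ into a zero row of $B$ \hfill (insert)
  \IF{$B$ has no zero row}
    \STATE $[Y,\Sigma,W]\leftarrow\svd(B)$ and $\tau\leftarrow\sigma_{\ell/2}^2$
    \STATE $B\leftarrow\sqrt{\max\{0,\Sigma^2-\tau I_\ell\}}\;W^T$ \hfill (shrink)
  \ENDIF
\ENDFOR
\STATE $[Y,\Sigma,W]\leftarrow\svd(B)$ \label{line:final}
\STATE \textbf{return} $f_1,\dots,f_m$ and $W$
\end{algorithmic}
\end{algorithm}

\paragraph{Approximate feature maps.}
The maps (\textsc{RFFMaps}) are $f_s(x)=\cos(r_s^Tx+\gamma_s)$, with $r_s\sim p$ and $\gamma_s$ uniform on $(0,2\pi]$, all independent. In the identity
\[
2f_s(x)f_s(y)=\cos(r_s^T(x-y))+\cos(r_s^T(x+y)+2\gamma_s)
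\]
the last term has mean zero. Hence
\begin{equation}\label{eq:unbiased}
\E[2f_s(x)f_s(y)]=K(x,y)\qquad\text{and}\qquad|2f_s(x)f_s(y)|\le2.
\end{equation}

\paragraph{Space and time.}
Line~\ref{line:final} does not change the costs given in~\cite{GPP}: $O(m(d+\ell))$ for \textsc{Space} and \textsc{Test time}, and $O(nm(d+\ell))$ for \textsc{Train time} when $n\ge\ell$.

\section{Error Analysis}

Write $Z=[z_1;\dots;z_n]$. We compare $G$ with $\tilde G=ZWW^TZ^T$ by way of $\hat G=ZZ^T$, and obtain both guarantees stated in~\cite{GPP}:
\begin{itemize}
\item the spectral bound $\|G-\tilde G\|_2\le\eps n$, which is the main theorem;
\item the Frobenius bound $\|G-\tilde G_k\|_F\le\|G-G_k\|_F+\eps\sqrt k\,n$.
\end{itemize}

\subsection{Spectral Error Analysis}

There are two steps. Lemma~\ref{lem:features} compares $G$ with $\hat G$ and contains all of the probability. Lemma~\ref{lem:sketch} compares $\hat G$ with $\tilde G$ and holds for every matrix $Z$.

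\subsubsection{Entrywise Bound for \textsc{RFFMaps}}
\label{sec:features}

We use Hoeffding's inequality~\cite{Hoeffding} in this form: if $X$ is the average of $m$ independent random variables with values in $[-2,2]$, then for every $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big[\,|X-\E[X]|>t\,\big]\le2\exp(-mt^2/8).
\end{equation}

\begin{lemma}\label{lem:features}
If $m\ge(200/\eps^2)\ln(2n^2/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|G-\hat G\|_F\le\eps n/5\qquad\text{and}\qquad\|Z\|_F^2\le6n/5.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:unbiased}, the entry $\hat G_{ij}=\frac1m\sum_s2f_s(a_i)f_s(a_j)$ is such an average, with mean $G_{ij}$. By~\eqref{eq:hoeffding} and a union bound, with probability at least $1-\delta$ all $n^2$ entries satisfy $|\hat G_{ij}-G_{ij}|\le\eps/5$. Summing the squares gives the first claim. Summing the diagonal gives $\|Z\|_F^2=\Tr\hat G\le(1+\eps/5)n$, and so the second.
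\end{proof}

\subsubsection{Spectral Error Bound for Algorithm~\ref{alg:skpca}}
\label{sec:sketch}

\begin{lemma}\label{lem:sketch}
Run the loop of Algorithm~\ref{alg:skpca} on the rows of any $Z\in\R^{n\times m}$. Let $W$ have orthonormal columns whose span contains the rows of the final $B$. Then $ZZ^T-ZWW^TZ^T$ is PSD and has spectral norm at most $(2/\ell)\|Z\|_F^2$.
\end{lemma}

\begin{proof}
In terms of the projection $Q=I_m-WW^T$, this matrix is $(ZQ)(ZQ)^T$. So it is PSD, and its norm is $\|ZQ\|_2^2=\|Zx\|^2$, where $x=Qu$ for a suitable unit vector $u$. Note that $\|x\|\le1$ and that the final $B$ has $Bx=0$.

Keep $x$ fixed and replay the stream, watching the two numbers $\|Bx\|^2$ and $\|B\|_F^2$. Both start at $0$. The insertions raise them by a total of $\|Zx\|^2$ and $\|Z\|_F^2$, respectively. Just before a shrink, in terms of the SVD taken at that step, they equal
\[
\sum_j\sigma_j^2\langle w_j,x\rangle^2\qquad\text{and}\qquad\sum_j\sigma_j^2 .
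\]
The shrink lowers every $\sigma_j^2$ by an amount in $[0,\tau]$, and the first $\ell/2$ of them by exactly $\tau$. So the first number drops by at most $\tau\|x\|^2\le\tau$, and the second by at least $\tau\ell/2$. The first number ends at $0$ and the second is never negative. Therefore
\[
\|Zx\|^2\;\le\sum_{\text{shrinks}}\tau\;\le\;\frac2\ell\,\|Z\|_F^2. \qedhere
\]
\end{proof}

Adding the two errors proves the theorem.

\begin{theorem}[Main theorem of~\cite{GPP}]\label{thm:main}
Run Algorithm~\ref{alg:skpca} on any $n$ points, with $\ell=4/\eps$ and $m\ge(200/\eps^2)\ln(2n^2/\delta)$. With probability at least $1-\delta$, its output satisfies $\|G-\tilde G\|_2\le\eps n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:features}, the event~\eqref{eq:good} has probability at least $1-\delta$. On this event, Lemma~\ref{lem:sketch} gives
\[
\|G-\tilde G\|_2\le\|G-\hat G\|_F+\frac2\ell\|Z\|_F^2\le\frac{\eps n}5+\frac\eps2\cdot\frac{6n}5=\frac45\,\eps n. \qedhere
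\]
\end{proof}

\subsubsection{Omitting the Last SVD}
\label{sec:last}

Suppose line~\ref{line:final} is deleted. Split $Z=[Z';Z'']$, where $Z''$ holds the rows that arrive after the last shrink. Fewer than $\ell$ of these are nonzero, and each has squared norm at most $2$. Lemma~\ref{lem:sketch} applies to $Z'$ and the returned $W$, so on the event~\eqref{eq:good},
\begin{equation}\label{eq:stale}
\|\hat G-\tilde G\|_2=\|ZQ\|_2^2\le\|Z'Q\|_2^2+\|Z''\|_F^2\le\tfrac35\eps n+2\ell .
\end{equation}
The spare $\eps n/5$ in Theorem~\ref{thm:main} absorbs the term $2\ell$ once $n\ge60/\eps^2$. In particular, \emph{the theorem holds without line~\ref{line:final} whenever $m\le n$}.

Some such condition is necessary. For $n<\ell$ no $W$ is ever computed, and the bound can fail even when one is. Take $\eps=1/4$, $\ell=16$ and $K(x,y)=\max\{0,1-|x-y|\}$ on $\R$. Stream the points $1,\dots,16$ and then eight copies of $0$. The first shrink frees at least nine rows, so it is the only one. With probability tending to $1$ as $m$ grows, every entry of $\hat G-G$ is at most $1/20$ in absolute value. Then all eigenvalues of $Z'Z'^T$ are at least $1-16/20=1/5$, and $WW^T=Z'^T(Z'Z'^T)^{-1}Z'$. The feature vector $z$ of the point $0$, written as a column, thus has $\|W^Tz\|^2\le5\|Z'z\|^2\le1/5$. All entries in the last $8\times8$ block of $G-\tilde G$ are then at least $4/5$, so $\|G-\tilde G\|_2\ge6.4>6=\eps n$.

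\subsubsection{``For All'' Bound Independent of $n$}

In~\cite{GPP}, a number of features independent of $n$ is obtained only for one fixed test vector (the ``for each'' bound). Replacing our union bound by a standard convexity argument gives it for the spectral norm. Concentration in Hilbert space, as used in~\cite{SrS}, would also do this, but~\eqref{eq:hoeffding} is enough.

\begin{lemma}\label{lem:nfree}
Lemma~\ref{lem:features}, and hence Theorem~\ref{thm:main}, also holds for $m\ge(400/\eps^2)\ln(5/\delta)$.
\end{lemma}

\begin{proof}
Let $D=\hat G-G$. For $v>1$, inequality~\eqref{eq:hoeffding} gives $\Pr[\exp(mD_{ij}^2/16)>v]\le2/v^2$, so $\E[\exp(mD_{ij}^2/16)]\le1+\int_1^\infty2v^{-2}\,dv=3$. By convexity,
\[
\E\left[\exp\left(\frac{m\|D\|_F^2}{16n^2}\right)\right]\le\frac1{n^2}\sum_{i,j}\E\left[\exp\left(\frac{mD_{ij}^2}{16}\right)\right]\le3 .
\]
Markov's inequality now gives $\Pr[\|D\|_F>\eps n/5]\le3\exp(-m\eps^2/400)\le3\delta/5$. Next, $\|Z\|_F^2/n$ is the average of the $m$ independent variables $\frac2n\sum_if_s(a_i)^2\in[0,2]$, each of mean $1$. By~\eqref{eq:hoeffding} it exceeds $6/5$ with probability at most $2\exp(-m/200)\le2\delta/5$.
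\end{proof}

\subsection{Frobenius Error Analysis}

In~\cite{GPP} the Frobenius bound is deduced from the spectral bound alone. That implication does not hold for general PSD matrices with the stated constant. For $G=\diag(3,0)$ and $G'=\diag(1,2)$ we have $G=G_1$ and $\|G-G'\|_2=2$, but $\|G-G'_1\|_F=\sqrt{13}$. Our lemmas supply two more facts, which suffice: the feature error is small in Frobenius norm, and the sketch error is PSD.

We use Weyl's inequality~\cite[Theorem~4.3.1]{HJ}. For symmetric $n\times n$ matrices with eigenvalues in decreasing order, it states that $\lambda_{i+j-1}(X+Y)\le\lambda_i(X)+\lambda_j(Y)$ whenever $i+j-1\le n$.

\begin{lemma}\label{lem:frob}
If $\tilde G$ and $\hat G-\tilde G$ are PSD and $\|\hat G-\tilde G\|_2\le\eta$, then for $1\le k\le n$,
\[
\|\hat G-\tilde G_k\|_F\le\|\hat G-\hat G_k\|_F+\eta\sqrt k .
\]
\end{lemma}

\begin{proof}
The matrix $M=\hat G-\tilde G_k=(\hat G-\tilde G)+(\tilde G-\tilde G_k)$ is PSD. Let $\hat\lambda_i$, $\tilde\lambda_i$ and $\mu_i$ be the eigenvalues of $\hat G$, $\tilde G$ and $M$, taken to be $0$ for $i>n$. Weyl's inequality gives $\tilde\lambda_i\le\hat\lambda_i\le\tilde\lambda_i+\eta$. Applied to $\hat G=M+\tilde G_k$ and to the decomposition of $M$ above, it also gives
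\[
\hat\lambda_{i+k}\le\mu_i\le\tilde\lambda_{i+k}+\eta\le\hat\lambda_{i+k}+\eta .
\]
So the numbers $d_i=\mu_i-\hat\lambda_{i+k}$ lie in $[0,\eta]$. Taking the trace of $M$ shows that $\sum_id_i=\sum_{i\le k}(\hat\lambda_i-\tilde\lambda_i)\le k\eta$, and hence $\sum_id_i^2\le k\eta^2$. By the triangle inequality in $\R^n$,
\[
\|M\|_F\le\Big(\sum_i\hat\lambda_{i+k}^2\Big)^{1/2}+\Big(\sum_id_i^2\Big)^{1/2}\le\|\hat G-\hat G_k\|_F+\eta\sqrt k. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:frob}
Run Algorithm~\ref{alg:skpca} with $\ell=4/\eps$ and with $m$ as in Lemma~\ref{lem:features} or Lemma~\ref{lem:nfree}. With probability at least $1-\delta$, every $1\le k\le n$ satisfies $\|G-\tilde G_k\|_F\le\|G-G_k\|_F+\eps\sqrt k\,n$.
\end{theorem}

\begin{proof}
On the event~\eqref{eq:good}, Lemma~\ref{lem:sketch} lets us apply Lemma~\ref{lem:frob} with $\eta=3\eps n/5$. Since $\hat G_k$ is optimal, $\|\hat G-\hat G_k\|_F\le\|\hat G-G_k\|_F\le\|G-G_k\|_F+\|G-\hat G\|_F$. Thus
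\[
\|G-\tilde G_k\|_F\le\|G-G_k\|_F+2\|G-\hat G\|_F+\eta\sqrt k\le\|G-G_k\|_F+\Big(\frac25+\frac35\sqrt k\Big)\eps n ,
\]
and $\frac25+\frac35\sqrt k\le\sqrt k$.
\end{proof}

Without line~\ref{line:final}, the same proof works for $n\ge60/\eps^2$ if $m$ is multiplied by $4$. Then $\|G-\hat G\|_F\le\eps n/10$, and~\eqref{eq:stale} allows $\eta=4\eps n/5$.

\end{document}
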